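\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tp}{^{\top}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Goodness-of-fit testing of coarse structural nested mean models under a
bounded effect of delay: a nearly minimax test for every covariate process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coarse structural nested mean models are fitted to decide when to start a
treatment, and a goodness-of-fit test is meant to protect that decision against
misspecification. We determine how much protection is possible. Given any family
of initiation rules, we measure lack of fit by the root mean squared error of the
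effects that the model assigns to the rules. We assume bounded, nondegenerate
outcomes, no censoring, and initiation probabilities of order $1/K$ at each of
$K$ visits. Under the alternative, the modelled effect of a one-visit delay is
wrong by at most order $1/K$. For every law of the covariate process we
characterize the smallest error detectable from $n$ patients, up to a factor of
order $(\log n)^{1/2}$ and an additive term of order $n^{-1/2}\log n$. A single
overidentification test attains this bound without knowing or modelling that law.
The constants do not depend on the number of visits, covariates or rules. The
level of the test is doubly robust, while its power guarantee needs a correct
initiation model. For threshold rules based on a diffusive marker, large $n$ and
$K\ge(\log n)^3$, the smallest detectable error has exact order
$\min(K^{3/8}n^{-1/2},n^{-4/11})$.
\end{abstract}

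\section{Introduction}

Many clinical questions concern the timing of a treatment. Trials can compare only
a few starting rules, so the evidence often comes from cohorts in which initiation
responds to time-dependent confounders. When visits are frequent, few patients
start at exactly the visit that a given rule prescribes. Coarse structural nested
mean models (Robins, 1998; Lok and DeGruttola, 2012) overcome this by pooling all
initiation times through a model for the treatment effect, on which the
conclusions then depend.

Yang and Lok (2015) introduced a doubly robust overidentification test of this
model. Their test uses a fixed set of instruments $\tilde q$, which they recommend
deriving from a parametric alternative and from regressions on the covariate
history, as in optimal estimation (Lok, 2021). They close by calling for tests that
protect conclusions about dynamic rules, such as starting antiretroviral treatment
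at a CD4 threshold. Estimation for such rules has been studied by Orellana et al.\
(2010), Cain et al.\ (2010), Hu and Hogan (2019) and Nie et al.\ (2021). Sun and
Crawford (2023) examine the effect of refining the visit grid. For a treatment given
at a single time, omnibus tests have been developed by Lu and Song (2026) and
Lapenta et al.\ (2026). To our knowledge, it is not known how wrong the conclusions
about initiation rules can be while the model still passes every test, nor which
instruments make this error smallest.

This article answers both questions, up to logarithmic terms, for each covariate
law and each family of rules. We assume bounded, nondegenerate outcomes, no
censoring, initiation probabilities of order $1/K$, and alternatives with a bounded
effect of delay. No Markov or smoothness condition is placed on the covariates.
The answer is a radius $r$ defined by a convex tracking problem along the covariate
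path. One test, which does not know the covariate law, has a doubly robust level and,
when the initiation model is correct, detects errors of order
$r+n^{-1/2}\log n$. If $r\ge1/n$, no test detects errors of order
$r(\log n)^{-1/2}$ with a small enough constant, even if it is given the covariate
law and both nuisance functions. For a fixed number of rules the factor
$(\log n)^{-1/2}$ can be dropped.

The obstacle is that an instrument at visit $m$ may use only the history up to $m$,
whereas the best instrument depends on what the covariates will do next. We show that
nothing beyond a constant factor is gained by forecasting them: an explicit
recursion tracks the rules at a cost within a universal factor of the best cost
in hindsight, on every path and in every dimension. In one dimension the recursion
is a signed version of the speed scaling rule of Bansal et al.\ (2009), whose
potential function method we adapt. The vector case, with arbitrarily
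ill-conditioned weights, needs a different potential. We learn the weights by
matrix exponential updates (Tsuda et al., 2005), with a dimension-free potential
in the spirit of Minsker (2017). The comparison of worst-case bias with variance
follows Donoho (1994) and Armstrong and Koles\'ar (2018). The lower bound uses the
mixture method of Ingster and Suslina (2003) and, like Juditsky and Nemirovski
(2018), obtains a prior from the dual of a convex problem at a logarithmic cost.
These minimax theories take the design as known or condition on it. Here the design
includes the untreated future of patients who start treatment, which is never seen.

\section{Motivating problem and basic setup}

\subsection{The motivating problem}

An analyst fits a treatment effect model and reports, for each threshold $x$, the
effect of starting treatment when the CD4 count first falls below $x$. The standard
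errors are of order $n^{-1/2}$, and a goodness-of-fit test does not reject. We ask
how far the reported curve can still be from the true one.

\subsection{Notation}

At visit $m=0,\dots,K-1$, an untreated patient has covariates $L_m$ recorded, in an
arbitrary standard Borel space, and may then start treatment. Let $T$ be the visit
of initiation. If treatment is never started, $T=K$ and $L_K$ is also recorded. Put
$A_m=1(T\le m)$, let $Y$ be the final outcome, and let overbars denote histories.
The records $(T,\bar L_T,Y)$ are independent and identically distributed. Sums over
$m$ run from $0$ to $K-1$ unless stated otherwise.

Let $Q$ be the law of $\bar L_K$ obtained by chaining the conditional laws of $L_m$
given $\bar L_{m-1}$ and $T\ge m$. We call it the covariate law, and place no
restriction on it. A sequence $z$ is adapted if each $z_m$ is a function of
$\bar L_m$. For any real sequence, put $\|z\|_Q^2=K^{-1}E_Q\sum_m z_m^2$. Define
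\[
p_m=\pr(T=m\mid\bar L_m,T\ge m),\qquad S_m=\prod_{j\le m}(1-p_j),\qquad
\pi_m=p_mS_{m-1}.
\]
For adapted $z$ we have $E\{z_m1(T\ge m)\}=E_Q(S_{m-1}z_m)$ and
$E\{z_m1(T=m)\}=E_Q(\pi_mz_m)$.

Vectors lie in a separable Hilbert space $\HH$ of dimension $d\le\infty$, for which
we use matrix notation. We write $\|\cdot\|$ for vector and operator norms,
$\|\cdot\|_F$ for the Hilbert--Schmidt norm and $\preceq$ for the positive
semidefinite order.

\subsection{Coarse structural nested mean model and its error}

For $m\le K$, put
\[
\nu_m=E(Y\mid\bar L_m,T=m),\qquad \mu_m=E_Q(\nu_K\mid\bar L_m),\qquad
\gamma_m=\nu_m-\mu_m .
\]
An initiation rule is a stopping time $\tau\le K$ of the covariate process. Under
consistency and no unmeasured confounding for all initiation times, $\gamma_m$ is the
effect of starting at $m$ rather than never, and $E_Q\gamma_\tau$ is the effect of
the rule. Our theorems concern these observed-data quantities.

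Let $\hat\gamma$ be the fitted treatment effect model, with $\hat\gamma_K=0$, and let
$\hat p$ and $\hat\mu$ be the fitted nuisance models. They are fixed adapted
sequences, obtained for example from a separate sample. Put
$\delta=\gamma-\hat\gamma$. The conclusions to be protected are described by a known
adapted sequence $w_m\in\HH$, normalized so that on every path
\begin{equation}\label{eq:norm}
\sum_m|f\tp w_m|\le\|f\|\qquad(f\in\HH).
\end{equation}
Then $W_m=w_0+\dots+w_m$ has $\|W_m\|\le1$. The error in the conclusions is
\[
\beta=E_Q\sum_m\delta_mw_m\in\HH .
\]
The main example is a measurable family of rules $\tau_x$ with a probability
distribution $F$ for $x$. Take $\HH=L_2(F)$ and $w_m(x)=1(\tau_x=m)$. Then
(\ref{eq:norm}) holds, $\beta(x)=E_Q\gamma_{\tau_x}-E_Q\hat\gamma_{\tau_x}$, and
$\|\beta\|$ is the root mean squared error of the modelled effects. Orthogonal
projections of $w_m$ also satisfy (\ref{eq:norm}), so contrasts between rules are
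covered.

\subsection{The probability of treatment initiation and the hypotheses}

Fix $\Lambda\ge2$ and $\alpha\in(0,1/3)$. The letters $c$ and $C$ denote positive
constants that depend only on $\Lambda$ and $\alpha$. We assume throughout that
\begin{equation}\label{eq:C1}
|Y|,\ |\hat\gamma_m|,\ |\hat\mu_m|\le\Lambda,\qquad
\frac1{\Lambda K}\le p_m,\ \hat p_m\le\min\Big(\frac\Lambda K,\frac12\Big).\tag{C1}
\end{equation}
Define $\hat S_m$ and $\hat\pi_m$ from $\hat p$. Under (\ref{eq:C1}), $S_m$, $\hat S_m$,
$K\pi_m$ and $K\hat\pi_m$ all lie in $[c,C]$.

The null hypothesis $\mathcal P_0$ consists of the laws with
\[
\|\delta\|_Q+\|K(p-\hat p)(\mu-\hat\mu)\|_Q\le\Lambda n^{-1/2}.
\]
For the alternatives, let $g_m=K\{\delta_m-E_Q(\delta_{m+1}\mid\bar L_m)\}$, so that
$-g_m/K$ is the error in the modelled effect of postponing initiation by one visit.
The class $\mathcal P_1$ consists of the laws with
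\[
|g_m|\le\Lambda\quad(m<K),\qquad \|K(p-\hat p)\|_Q\le\Lambda n^{-1/2}.
\]
The first condition holds if a short delay has a proportionally small effect, both
in truth and in the model. It allows $g_m$ to be any bounded function of the history.

\subsection{The estimating function}

Let $a_m\in\HH$ be a bounded adapted sequence with $a_{-1}=0$, which we call a tracker.
Its steps are $u_m=a_m-a_{m-1}$ and its lags are $e_m=W_m-a_m$. We use the estimating
function of Yang and Lok (2015) with a particular instrument:
\begin{equation}\label{eq:G}
G=\sum_m\tilde q_m(Y-\hat\gamma_T-\hat\mu_m)(A_m-\hat p_m)1(T\ge m),\qquad
\tilde q_m=\frac{u_m}{\hat\pi_m}+\frac{a_m}{\hat S_m}.
\end{equation}
The choice $a=W$ corresponds to inverse probability weighting of the patients who
follow a rule exactly. A moving average of $W$ corresponds to a grace period (Cain
et al., 2010). Large steps cause variance and large lags cause bias, as measured by
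\[
\Sigma(a)=KE_Q\sum_mu_mu_m\tp,\qquad \Delta(a)=K^{-1}E_Q\sum_mg_me_m .
\]

\begin{lemma}\label{lem:G}
We have $E(GG\tp)\preceq C\Sigma(a)$. Under $\mathcal P_0$,
$\|EG\|^2\le C\|\Sigma(a)\|_F/n$. Under $\mathcal P_1$,
$\|EG-\beta+\Delta(a)\|^2\le C\|\Sigma(a)\|_F/n$.
\end{lemma}

\subsection{The critical radius}

Let $\mathcal D$ be the set of finite-rank operators $D\succeq0$ with $\|D\|_F\le1$.
For $D\in\mathcal D$, $t>0$ and a complete covariate path, define the cost in hindsight
\begin{equation}\label{eq:cost}
\mathcal C(D,t)=\min_{a_0,\dots,a_{K-1}\in\HH}\Big\{\frac1K\sum_m\|De_m\|
+\frac K{2nt}\sum_mu_m\tp Du_m\Big\}.
\end{equation}
The minimizer may use the whole path. The critical radius is
\begin{equation}\label{eq:r}
r=\inf\{t>0:\mathcal K(t)\le t\},\qquad
\mathcal K(t)=\sup_{D\in\mathcal D}E_Q\,\mathcal C(D,t).
\end{equation}
It depends only on $n$, $Q$ and $w$. The function $\mathcal K$ is nonincreasing and at
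most one. Hence $r\le1$, $\mathcal K(t)>t$ for $t<r$, and $\mathcal K(t)\le r$ for $t>r$.

\section{Finite-sample results for the instruments}

We first construct a tracker for given $D$ and $t$, and then choose $D$ and $t$ from
the data. The $(D,t)$-tracker is defined recursively by
\begin{equation}\label{eq:track}
e_m+u_m=e_{m-1}+w_m,\qquad Ku_m=(nt)^{1/2}\,\frac{D^{1/2}e_m}{\|De_m\|^{1/2}},
\end{equation}
with $e_{-1}=0$ and $0/0=0$. To solve these equations, put $v=e_{m-1}+w_m$. If $Dv=0$,
then $e_m=v$. Otherwise $e_m=(I+\lambda D^{1/2})^{-1}v$, where $\lambda>0$ solves
$K^2\lambda^2\|D(I+\lambda D^{1/2})^{-1}v\|=nt$. The left side increases continuously
from zero to infinity, so the solution is unique. It uses only $w_0,\dots,w_m$.

\begin{theorem}[Tracking without forecasting]\label{thm:track}
On every path, the $(D,t)$-tracker satisfies
\[
\frac K{nt}\sum_mu_m\tp Du_m=\frac1K\sum_m\|De_m\|\le37\,\mathcal C(D,t).
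\]
If $D$ has at most $J$ distinct eigenvalues, counting zero, then $\|e_m\|^2\le J$.
\end{theorem}

We learn $D$ from a design sample of $n$ patients, whose outcomes are not used. Put
$\ell_n=3+\log_2n$. For each $t$ in the grid $\{2^j\ell_nn^{-1/2}:j=0,1,\dots\}$, start
from $\Phi_0=\Omega_0=0$ and carry out the following steps for $i=1,\dots,n$.
\begin{enumerate}
\item[(i)] With $0/0=0$, put
\[
B_i=\frac{\exp(\Phi_{i-1})-I}{\tr\{\exp(\Phi_{i-1})-I\}},\qquad
B_i'=\frac{\Omega_{i-1}}{\|\Omega_{i-1}\|_F},\qquad
D_i^0=\Big\{\frac{B_i+(B_i')^2}2\Big\}^{1/2}.
\]
Obtain $D_i$ from $D_i^0$ by setting the eigenvalues below $1/n$ to zero and rounding
the others down to powers of two. Then $D_i\in\mathcal D$, and $D_i$ has at most
$\ell_n$ distinct eigenvalues.
\item[(ii)] Run the $(D_i,t)$-tracker on the record of patient $i$. With $\sum'$
denoting the sum over $m\le\min(T_i,K-1)$, put
\[
b_i=\frac1K\sum\nolimits'\|D_ie_m\|,\quad
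\Xi_i=\frac t{\ell_nK}\sum\nolimits'\frac{e_me_m\tp}{\|D_ie_m\|+t},\quad
\Upsilon_i=K\sum\nolimits'u_mu_m\tp .
\]
\item[(iii)] Set $\Phi_i=\Phi_{i-1}+\Xi_i$ and $\Omega_i=\Omega_{i-1}+\Upsilon_i$.
\end{enumerate}
Thus $D_i$ emphasizes the directions in which earlier patients accumulated lag or
variance. Let $\hat t$ be the smallest grid value for which $n^{-1}\sum_ib_i\le t$. It
exists because $b_i\le\ell_n^{1/2}$. Let $\bar a$ be the average of the
$(D_i,\hat t)$-trackers from that run, regarded as functions of a new patient's history.

\begin{theorem}[The learned tracker]\label{thm:learn}
Under (\ref{eq:C1}), with probability at least $1-\alpha/2$,
\[
\hat t\le C(r+\ell_nn^{-1/2}),\qquad \|\Sigma(\bar a)\|_F\le Cn\hat t^{\,2},
\]
and, if the law belongs to $\mathcal P_1$, also $\|\Delta(\bar a)\|\le C\hat t$.
\end{theorem}

\section{Goodness-of-fit test}

Take two further independent samples of size $n$, so that $3n$ patients are used in
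all. Let $\bar G_1$ and $\bar G_2$ be their averages of (\ref{eq:G}) with $a=\bar a$,
and put $GOF=\bar G_1\tp\bar G_2$.

\begin{theorem}[Goodness-of-fit test]\label{thm:test}
Assume (\ref{eq:C1}). There are constants $C_1,C_2,C_3$, depending only on $\Lambda$
and $\alpha$, such that the test that rejects when $GOF>C_1\hat t^{\,2}$ has the
following properties for all $n$, $K$, $Q$ and $w$.
\begin{enumerate}
\item[(a)] It rejects with probability at most $\alpha$ under every law in
$\mathcal P_0$, and under every law in $\mathcal P_1$ with $\beta=0$.
\item[(b)] Under every law in $\mathcal P_1$, the probability that it does not reject
and yet $\|\beta\|\ge C_2\hat t$ is at most $\alpha$.
\item[(c)] It rejects with probability at least $1-\alpha$ under every law in
$\mathcal P_1$ with $\|\beta\|\ge C_3(r+\ell_nn^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound at every covariate law]\label{thm:lower}
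Let $P_0$ be any law satisfying (\ref{eq:C1}) and
\begin{equation}\label{eq:C2}
\gamma=\hat\gamma,\quad p=\hat p,\quad\mu=\hat\mu,\qquad
\sigma_m^2=\operatorname{var}(Y\mid\bar L_m,T=m)\ge1/\Lambda\quad(m<K).\tag{C2}
\end{equation}
Suppose that $n\ge200$ and $r\ge1/n$. Consider any test based on $3n$ records that
rejects with probability at most $\alpha$ under $P_0$. There is a law in $\mathcal P_1$,
with the same $Q$, $p$ and $\mu$ as $P_0$, under which
\[
\|\beta\|\ge\frac{c\,r}{\{\min(d,\log n)\}^{1/2}}
\]
and the test rejects with probability at most $2\alpha$.
\end{theorem}

Theorem~\ref{thm:test} follows from Lemma~\ref{lem:G} and Theorem~\ref{thm:learn}. For
Theorem~\ref{thm:lower}, we solve the dual of (\ref{eq:cost}) on each path and use the
solution to perturb the treatment effect. This perturbation looks into the future.
Its conditional expectation given the history does not, but it produces the same
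$\beta$, obeys the same bound on the effect of delay and has no larger norm. Thus the
lower bound may use hindsight, and Theorem~\ref{thm:track} shows that the test can
match it. Full proofs are in the Supplementary material.

\begin{remark}[Double robustness]
The null hypothesis holds, for a suitable $\Lambda$, if $\|\delta\|_Q$ is of order
$n^{-1/2}$ and so is one of $\|K(p-\hat p)\|_Q$ and $\|\mu-\hat\mu\|_Q$. The other
nuisance model need only satisfy (\ref{eq:C1}).

A correct $\hat\mu$ alone cannot guarantee power, by the argument of Robins and Ritov
(1997). Take $\Lambda\ge8$, $K=1$, $w_0=1$, $L_0$ uniform on $[0,1]$, $Y=\pm1$,
$\hat p_0=1/4$ and $\mu_0=\hat\mu_0=\hat\gamma_0=0$. Split $[0,1]$ into $J$ equal cells
with independent random signs $s$, and put $p_0=(2+s)/8$ and $\gamma_0=(1-2s)/4$ on
each cell. Averaged over $s$, $p_0$ equals $1/4$ and $p_0\gamma_0$ equals zero. As
$J\to\infty$ the patients fall in distinct cells with probability tending to one. The
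mixture of sample laws therefore tends in total variation to a null law, while
$\beta\to1/4$ in probability.
\end{remark}

\begin{remark}[Dynamic marginal structural models]
Suppose a model states that $x\mapsto E_Q\gamma_{\tau_x}$ lies in a closed linear
subspace of $L_2(F)$. Take $\hat\gamma=0$ and project $w_m$ onto the orthogonal
complement. Then $\|\beta\|$ is the distance of the true curve from the model, and
Theorem~\ref{thm:test} gives a test of that model within $\mathcal P_1$.
\end{remark}

\section{Application to threshold rules}

For a family of rules and $1\le k\le K$, define
\[
\chi(k)=\iint Q(|\tau_x-\tau_y|<k,\ \tau_x<K,\ \tau_y<K)\,dF(x)\,dF(y).
\]

\begin{lemma}\label{lem:grace}
For every family of rules, every $Q$ and every $k$,
\[
r\le(k-1)/K+\{K/(nk)\}^{1/2}\chi(k)^{1/4}.
\]
In particular, $r\le2n^{-1/3}$.
\end{lemma}

Now let $X_m$ be a marker contained in $L_m$, scaled so that the thresholds of interest
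fill $[0,1]$. Let $F$ be uniform, and let $\tau_x$ be the first $m<K$ with $X_m<x$, or
$K$ if there is none. With $\xi_m=X_{m+1}-X_m$, call the marker diffusive if
\begin{equation}\label{eq:C3}
\begin{gathered}
|E_Q(\xi_m\mid\bar L_m)|\le\frac\Lambda K,\qquad
E_Q(\xi_m^2\mid\bar L_m)\ge\frac1{\Lambda K},\qquad
E_Q(\xi_m^4\mid\bar L_m)\le\frac\Lambda{K^2},\\
X_0\ge1,\qquad \int_0^1Q(\tau_x\le K/2)\,dx\ge1/\Lambda .
\end{gathered}\tag{C3}
\end{equation}
The first line covers rescaled Gaussian random walks of the kind simulated by Yang and
Lok (2015), and lets the drift and variance depend on the whole history. The second
says that patients enter above the thresholds and that the rules often call for treatment.

\begin{theorem}[Threshold rules]\label{thm:thr}
Assume (\ref{eq:C1}), (\ref{eq:C3}), $n\ge n_0(\Lambda,\alpha)$ and $K\ge(\log n)^3$. Put
\[
\rho=\min(K^{3/8}n^{-1/2},\,n^{-4/11}).
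\]
The test of Theorem~\ref{thm:test} has power at least $1-\alpha$ against all laws in
$\mathcal P_1$ with $\|\beta\|\ge C\rho$. If $P_0$ also satisfies (\ref{eq:C2}), the
conclusion of Theorem~\ref{thm:lower} holds with $\|\beta\|\ge c\rho$.
\end{theorem}

Under these conditions the curve in the motivating problem can be wrong by a multiple
of $\min(K^{3/8},n^{3/22})$ times $n^{-1/2}$ without any test having useful power.

\section{Discussion}

Passing a goodness-of-fit test supports a model's conclusions about initiation rules
to an accuracy that is governed by $r$, and this can be much coarser than the
model-based standard errors. By Theorem~\ref{thm:test}(b), a multiple of $\hat t$ bounds
the error that may remain. Since $\hat t$ uses no outcomes, it can be computed when the
analysis is planned.

We do not know whether the logarithmic gap between Theorems~\ref{thm:test} and
\ref{thm:lower} can be closed in general. It is absent for fixed $d$ when
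$r\ge\ell_nn^{-1/2}$, and in Theorem~\ref{thm:thr}. The critical value is conservative
and requires $\Lambda$, and we have not studied numerical calibration. Censoring, and
initiation probabilities that are not of order $1/K$, are outside the present results.

\section*{Supplementary material}

We use three facts from Bhatia (1997). The Golden--Thompson inequality states that
$\tr\exp(M+M')\le\tr\{\exp(M)\exp(M')\}$ for symmetric matrices. The square root is
operator monotone. The Schatten norms satisfy
$\|MM'\|_{4/3}\le\|M\|_4\|M'\|_2$. We also use that $0\preceq M\preceq M'$ implies
$\|M\|_F\le\|M'\|_F$.

\subsection*{Proof of Lemma~\ref{lem:G}}

Fix a unit vector $f$. By (\ref{eq:C1}),
\[
|f\tp G|\le CK|f\tp u_T|1(T<K)+C\sum_m|f\tp u_m|1(T\ge m).
\]
Both terms have second moment at most $Cf\tp\Sigma(a)f$, the first because
$\pi_m\le\Lambda/K$ and the second by Cauchy--Schwarz. This proves the first claim.
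Since $(f\tp a_m)^2\le K\sum_j(f\tp u_j)^2$, we also have
\begin{equation}\label{eq:qn}
\|Kf\tp u\|_Q^2+\|f\tp\tilde q\|_Q^2\le Cf\tp\Sigma(a)f\le C\|\Sigma(a)\|_F .
\end{equation}

Next, $\hat p_m\tilde q_m=a_m/\hat S_m-a_{m-1}/\hat S_{m-1}$. Therefore
$\sum_m\tilde q_m(A_m-\hat p_m)1(T\ge m)=u_T/\hat\pi_T$ when $T<K$. Backward induction
on $m$ shows that $Y-\gamma_T$ has conditional mean $\mu_m$ given $\bar L_m$, both on
$T=m$ and on $T>m$. Write the residual in (\ref{eq:G}) as
$(Y-\gamma_T-\mu_m)+\delta_T+(\mu_m-\hat\mu_m)$ and use $\delta_K=0$. This gives
\[
EG=E_Q\sum_m\frac{\pi_m}{\hat\pi_m}\delta_mu_m
+E_Q\sum_mS_{m-1}\tilde q_m(p_m-\hat p_m)(\mu_m-\hat\mu_m).
\]
The claim under $\mathcal P_0$ follows from (\ref{eq:qn}) and Cauchy--Schwarz.

Under $\mathcal P_1$, the bound
$|\pi_m/\hat\pi_m-1|\le CK|p_m-\hat p_m|+C\sum_j|p_j-\hat p_j|$ gives
$\|\pi/\hat\pi-1\|_Q\le Cn^{-1/2}$. As $\delta$ and $\mu-\hat\mu$ are bounded, the same
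argument yields $\|EG-E_Q\sum_m\delta_mu_m\|^2\le C\|\Sigma(a)\|_F/n$. Finally, summation
by parts and adaptedness of $e$ give
\[
\beta-E_Q\sum_m\delta_mu_m=E_Q\sum_m(\delta_m-\delta_{m+1})e_m=\Delta(a).
\]
\eop

\subsection*{Proof of Theorem~\ref{thm:track}}

The equality is immediate from (\ref{eq:track}). For the inequality, let
$0<d_1\le d_2\le\cdots$ be the nonzero eigenvalues of $D$, and use the corresponding
coordinates on its range. Let $\Pi_s$ project onto the coordinates with $d_j\le s^{-2}$.
On the range of $D$ define
\[
\Psi(y)=\frac23\int_0^\infty\|\Pi_sy\|^{3/2}\,ds,\qquad \psi(y)=D^{1/2}\nabla\Psi(y).
\]
The function $\Psi$ is finite, nonnegative, convex and differentiable. If $y_j=0$ then
$\psi_j(y)=0$. Otherwise $\psi_j(y)$ is $y_j$ times the average of $\|\Pi_sy\|^{-1/2}$ over
$0<s\le d_j^{-1/2}$. For such $s$ we have
$y_1^2+\dots+y_j^2\le\|\Pi_sy\|^2\le\|y\|^2$. Hence
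\begin{equation}\label{eq:psi}
\psi(y)\tp y\ge\|y\|^{3/2},\qquad
\|\psi(y)\|^2\le\sum_j\frac{y_j^2}{(y_1^2+\dots+y_j^2)^{1/2}}\le2\|y\| .
\end{equation}
Put $\phi(y)=y/\|y\|^{1/2}$. For $\|y\|\ge\|y'\|$,
\begin{equation}\label{eq:phi}
\|\phi(y)-\phi(y')\|\le\frac{\|y-y'\|}{\|y\|^{1/2}}+\|y\|^{1/2}-\|y'\|^{1/2}
\le3\|y-y'\|^{1/2}.
\end{equation}

Let $a^*$ attain (\ref{eq:cost}), with steps $u^*$ and lags $e^*$. Put
$y_m=D(a_m^*-a_m)=De_m-De_m^*$ and $\kappa=K(nt)^{-1/2}$. By (\ref{eq:track}),
$\kappa D^{1/2}u_m=\phi(De_m)$. Convexity, (\ref{eq:psi}) and (\ref{eq:phi}) give
\begin{align*}
\kappa\{\Psi(y_m)-\Psi(y_{m-1})\}
&\le\psi(y_m)\tp\{\kappa D^{1/2}u_m^*-\phi(De_m)\}\\
&\le-\|y_m\|+(2\|y_m\|)^{1/2}\big(\kappa\|D^{1/2}u_m^*\|+3\|De_m^*\|^{1/2}\big)\\
&\le-\tfrac12\|y_m\|+2\kappa^2\|D^{1/2}u_m^*\|^2+18\|De_m^*\| .
\end{align*}
The left sides have a nonnegative sum, since $y_{-1}=0$. As
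$\|De_m\|\le\|y_m\|+\|De_m^*\|$,
\[
\sum_m\|De_m\|\le37\sum_m\|De_m^*\|+4\kappa^2\sum_m\|D^{1/2}u_m^*\|^2
\le37K\,\mathcal C(D,t).
\]

For the last claim, let $\Pi$ project onto an eigenspace of $D$, possibly its kernel.
Then $\Pi e_m$ is $\Pi(e_{m-1}+w_m)$ times a scalar in $[0,1]$. By induction and
(\ref{eq:norm}), $|f\tp\Pi e_m|\le\sum_j|(\Pi f)\tp w_j|\le\|\Pi f\|$. Summing over the
eigenspaces gives $|f\tp e_m|\le J^{1/2}\|f\|$. \eop

\subsection*{Proof of Theorem~\ref{thm:learn}}

In Steps 1 and 2, $t$ is any grid value with $n^{-1}\sum_ib_i\le t$. Recall that
$nt^2\ge\ell_n^2$ and, by Theorem~\ref{thm:track}, $\|e_m\|^2\le\ell_n$.

\emph{Step 1: the lags in the design sample.} We have $\tr\Xi_i\le1$, so
$\exp(\Xi_i)\preceq I+2\Xi_i$. Put $\varphi_i=\tr\{\exp(\Phi_i)-I\}$. The Golden--Thompson
inequality, applied on a finite-dimensional subspace containing all the ranges, gives
\[
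\varphi_i\le\varphi_{i-1}+2\tr\{\exp(\Phi_{i-1})\Xi_i\}
\le\varphi_{i-1}\{1+2\tr(B_i\Xi_i)\}+2 .
\]
Hence $\|\Phi_n\|\le\log(1+\varphi_n)\le\log(1+2n)+2\sum_i\tr(B_i\Xi_i)$. The rounding
ensures that $B_i\preceq8D_i^2+2n^{-2}I$. Thus $e_m\tp B_ie_m\le8(\|D_ie_m\|+t)^2$ and
$\tr(B_i\Xi_i)\le8t(b_i+t)/\ell_n$. It follows that
$\|\Phi_n\|\le\ell_n+32nt^2/\ell_n\le33nt^2/\ell_n$. By Cauchy--Schwarz, for every unit $f$,
\begin{equation}\label{eq:lag}
\Big(\frac1{nK}\sum_i\sum\nolimits'|f\tp e_m|\Big)^2
\le\Big(\frac1n\sum_ib_i+t\Big)\frac{\ell_n}{nt}\,f\tp\Phi_nf\le66t^2 .
\end{equation}

\emph{Step 2: the steps in the design sample.} Operator monotonicity gives
$B_i'\preceq2^{1/2}D_i^0$. Each $u_m$ lies in the range of $D_i$, on which
$D_i^0\preceq2D_i$. So (\ref{eq:track}) gives $\tr(B_i'\Upsilon_i)\le3ntb_i$. It also gives
$K^2\|u_m\|^2\le nt\|e_m\|$, whence $\|\Upsilon_i\|_F\le nt\ell_n^{1/2}$. Since
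$\|\Omega_i\|_F$ is nondecreasing,
\[
\|\Omega_n\|_F^2=\sum_i\big\{2\|\Omega_{i-1}\|_F\tr(B_i'\Upsilon_i)+\|\Upsilon_i\|_F^2\big\}
\le6n^2t^2\|\Omega_n\|_F+n^3t^2\ell_n .
\]
Therefore $\|\Omega_n\|_F\le7n^2t^2$.

\emph{Step 3: passage to the population.} Fix any grid value $t=2^j\ell_nn^{-1/2}$. Let
$a^i$ be the $(D_i,t)$-tracker, let $\bar a_t$ be the average of these trackers, and let
$E_i$ denote expectation given the first $i-1$ records. Since $S_{m-1}\ge c$, we have
$E_i\Upsilon_i\succeq c\Sigma(a^i)$. By convexity,
\[
\Sigma(\bar a_t)\preceq n^{-1}\sum_i\Sigma(a^i)\preceq Cn^{-1}\sum_iE_i\Upsilon_i .
\]
Under $\mathcal P_1$, put $\zeta_i=K^{-1}\sum'g_me_m/S_{m-1}$, evaluated on patient $i$. Then
$\|\zeta_i\|\le C\ell_n^{1/2}$ and $\Delta(\bar a_t)=n^{-1}\sum_iE_i\zeta_i$. Martingale
differences in a Hilbert space are orthogonal. By Chebyshev's inequality, each of the events
\[
\Big\|\sum_i(\Upsilon_i-E_i\Upsilon_i)\Big\|_F>xn^2t^2,\qquad
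\Big\|\sum_i(\zeta_i-E_i\zeta_i)\Big\|>xnt
\]
has probability at most $C\ell_n/(x^2nt^2)\le C4^{-j}x^{-2}$. For a large constant $x$,
with probability at least $1-\alpha/4$ none of them occurs at any grid value. At $t=\hat t$,
Step 2 then gives $\|\Sigma(\bar a)\|_F\le Cn\hat t^{\,2}$. Likewise (\ref{eq:lag}) gives
$\|n^{-1}\sum_i\zeta_i\|\le C\hat t$, and so $\|\Delta(\bar a)\|\le C\hat t$.

\emph{Step 4: the size of $\hat t$.} Let $t$ be the first grid value above $148r/\alpha$.
By Theorem~\ref{thm:track}, $E_ib_i\le37\mathcal K(t)\le37r$. Markov's inequality gives
$\pr(\hat t>t)\le37r/t\le\alpha/4$, and $t\le C(r+\ell_nn^{-1/2})$. \eop

\subsection*{Proof of Theorem~\ref{thm:test}}

Condition on a design sample for which the conclusions of Theorem~\ref{thm:learn} hold.
By Lemma~\ref{lem:G}, the covariance operator $M$ of $G$ has $\|M\|_F\le Cn\hat t^{\,2}$.
The statistic has mean $\|EG\|^2$ and variance
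\[
2(EG)\tp M(EG)/n+\|M\|_F^2/n^2\le C(\hat t^{\,2}\|EG\|^2+\hat t^{\,4}).
\]
Thus, with conditional probability at least $1-\alpha/2$,
\[
\tfrac12\|EG\|^2-C\hat t^{\,2}\le GOF\le2\|EG\|^2+C\hat t^{\,2}.
\]
Lemma~\ref{lem:G} gives $\|EG\|\le C\hat t$ under $\mathcal P_0$ and
$\|EG-\beta\|\le C\hat t$ under $\mathcal P_1$. Taking $C_1$ large proves (a), and then taking
$C_2$ large proves (b). Part (c) follows because $\hat t\le C(r+\ell_nn^{-1/2})$ on the same
event. \eop

\subsection*{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: perturbations.} Let $0<\eta\le1/(2\Lambda^2)$. Let $z_0,\dots,z_K$ be real
functions of the complete path, with $z_K=0$ and $|z_{m+1}-z_m|\le\eta/K$. Put
$\delta_m=E_Q(z_m\mid\bar L_m)$ and define $P_z$ by
\[
dP_z/dP_0=1+1(T<K)\,\delta_T(Y-\nu_T)/\sigma_T^2 .
\]
This density is nonnegative and has conditional mean one given $(T,\bar L_T)$. It leaves
$Q$, $p$ and $\mu$ unchanged and adds $\delta_m$ to $\gamma_m$. Under $P_z$ we have
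$g_m=KE_Q(z_m-z_{m+1}\mid\bar L_m)$, so $P_z\in\mathcal P_1$. Since $w$ is adapted,
$\beta=E_Q\sum_mz_mw_m$. For arbitrary square integrable sequences, define
\[
[z,z']=E_Q\sum_m\pi_m\sigma_m^{-2}E_Q(z_m\mid\bar L_m)E_Q(z_m'\mid\bar L_m),
\]
so that $0\le[z,z]\le\Lambda^2\|z\|_Q^2$. Let $z$ and $z'$ be independent draws from a prior
on such perturbations. The chi-squared divergence of the mixture of the $P_z^{3n}$ from
$P_0^{3n}$ is
\begin{equation}\label{eq:chi}
E(1+[z,z'])^{3n}-1\le E\exp(3n[z,z'])-1 .
\end{equation}
If this is at most $\alpha^2$, the total variation distance is at most $\alpha$. Some law in
the support of the prior is then rejected with probability at most $2\alpha$.

\emph{Step 2: duality.} Put $t=r/2$ and choose $D\in\mathcal D$ with
$E_Q\,\mathcal C(D,t)>t$. Projecting $w_m$ onto the range of $D$ preserves (\ref{eq:norm}) and
the cost, and cannot increase $\|\beta\|$. We may therefore work in this finite-dimensional
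range, where $D$ is invertible. Write $\|De_m\|=\max_{\|v_m\|\le1}v_m\tp De_m$ and
$V_m=K^{-1}\sum_{j=m}^{K-1}v_j$. Then $K^{-1}\sum_mv_m\tp De_m=\sum_mV_m\tp D(w_m-u_m)$. The
objective is convex in $u$ and linear in $v$, which ranges over a compact convex set. We may
exchange minimum and maximum, and minimizing over $u$ gives
\[
\mathcal C(D,t)=\max_{\|v_m\|\le1}\Big\{\sum_mV_m\tp Dw_m-\frac{nt}{2K}\sum_mV_m\tp DV_m\Big\}.
\]
By strict concavity the maximizer is unique and continuous in $(w_m)$, hence measurable. Put
\[
\Theta=E_Q\sum_mw_mV_m\tp,\qquad\Gamma=K^{-1}E_Q\sum_mV_mV_m\tp .
\]
Then $\tr(D\Theta)\ge(t/2)\{1+n\tr(D\Gamma)\}$. Multiply every $v_m$ by
$\{1+n\tr(D\Gamma)\}^{-1/2}$ and keep the notation. We obtain
\[
\|v_m\|\le1,\qquad\tr(D\Theta)\ge t/2,\qquad n\tr(D\Gamma)\le1 .
\]

\emph{Step 3: factorization.} Put $B=(nD\Gamma D)^{1/3}$, $N=(D^2+B^2)^{1/2}$ and
$R=N^{-1}D$. H\"older's inequality for Schatten norms gives
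\[
\|B\|_F^{3/2}=\|D(n\Gamma)^{1/2}\|_{4/3}\le\|D^{1/2}\|_4\,\|D^{1/2}(n\Gamma)^{1/2}\|_2\le1 .
\]
Hence $\|N\|_F^2\le2$. Both $R$ and $N^{-1}B$ are contractions. Moreover
$nR\Gamma R\tp=(N^{-1}B)B(N^{-1}B)\tp$ and $\tr(D\Theta)=\tr(\Theta R\tp N)$. Therefore
\begin{equation}\label{eq:fac}
\|Rv_m\|\le1,\qquad n\|R\Gamma R\tp\|_F\le1,\qquad\|\Theta R\tp\|_F^2\ge t^2/8 .
\end{equation}

\emph{Step 4: the prior.} Let $Z$ have independent uniform signs as coordinates. Put
$\lambda^2=\min(d,20\log n)$ and $x_m=Z\tp Rv_m/\lambda$. Let $x_m^\circ$ be $x_m$ clipped to
$[-1,1]$, and set
\[
z_m=\frac\eta K\sum_{j=m}^{K-1}x_j^\circ,\qquad\varepsilon(Z)=\|x-x^\circ\|_Q .
\]
This $z$ meets the conditions of Step 1. Using $\|W_m\|\le1$, we have
\begin{equation}\label{eq:clip}
\|z-\eta Z\tp RV/\lambda\|_Q\le\eta\varepsilon(Z),\qquad
\|\beta-\eta\Theta R\tp Z/\lambda\|\le\eta\varepsilon(Z).
\end{equation}
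If $\lambda^2=d$, then $\varepsilon(Z)=0$. Otherwise Hoeffding's inequality gives
$\pr(|x_m|>1)\le2n^{-10}$ on each path, and $Ex_m^4\le3/\lambda^4$. By Cauchy--Schwarz,
$E\varepsilon(Z)^2\le n^{-5}$. In both cases $\pr\{\varepsilon(Z)>n^{-2}\}\le1/n$.

Since $E\|\Theta R\tp Z\|^4\le3\|\Theta R\tp\|_F^4$, the Paley--Zygmund inequality and
(\ref{eq:fac}) give $\pr(\|\Theta R\tp Z\|\ge t/4)\ge1/12$. So the event
\[
\mathcal E=\{\|\Theta R\tp Z\|\ge t/4,\ \varepsilon(Z)\le n^{-2}\}
\]
has probability at least $1/24$. It is invariant under $Z\mapsto-Z$. Our prior is the law of
$z$ given $\mathcal E$. As $t\ge1/(2n)$ and $n\ge200$, we have $n^{-2}\le t/(8\lambda)$. By
(\ref{eq:clip}), $\|\beta\|\ge\eta t/(8\lambda)$ throughout the support of the prior.

\emph{Step 5: the divergence.} By (\ref{eq:fac}) and (\ref{eq:clip}), for $Z,Z'\in\mathcal E$,
\[
3n[z,z']\le Z\tp MZ'+C\eta^2,\qquad 0\preceq M\preceq3n\eta^2\Lambda^2R\Gamma R\tp,
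\]
where $M$ is the matrix of the bilinear form $3n\eta^2\lambda^{-2}[Z\tp RV,Z'^{\top}RV]$. Thus
$\|M\|_F\le3\Lambda^2\eta^2$. The moment generating function of a sign is bounded by that of a
standard normal variable. Replacing $Z$ and then $Z'$ by normal vectors gives, for
$\|M\|_F\le1/2$,
\[
E\cosh(Z\tp MZ')=E\exp(Z\tp MZ')\le\det(I-M^2)^{-1/2}\le\exp(\|M\|_F^2).
\]
By symmetry of $\mathcal E$, the exponential may also be replaced by $\cosh$ under the
conditional law. Since $\cosh-1\ge0$, the right side of (\ref{eq:chi}) is at most
\[
\exp(C\eta^2)\big[1+24^2\{\exp(C\eta^4)-1\}\big]-1 .
\]
This is at most $\alpha^2$ for a small constant $\eta$. \eop

\subsection*{Proof of Lemma~\ref{lem:grace}}

In (\ref{eq:cost}) use $u_m(x)=k^{-1}1(\tau_x\le m<\tau_x+k)$. Then $e_m(x)\ge0$ and
$\sum_me_m(x)\le(k-1)/2$, so $\sum_m|f\tp e_m|\le\|f\|(k-1)/2$. Let $Z$ be standard normal on
the range of $D$. As $\|De_m\|=(\pi/2)^{1/2}E|(DZ)\tp e_m|$ and $E\|DZ\|\le1$, we get
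$\sum_m\|De_m\|\le k-1$.

The kernel of $\Sigma(a)$ is nonnegative and at most $K/k$ times the integrand in $\chi(k)$.
That integrand is at most one, so $\tr\{D\Sigma(a)\}\le\|\Sigma(a)\|_F\le(K/k)\chi(k)^{1/2}$.
Hence
\[
\mathcal K(t)\le\frac{k-1}K+\frac{K\chi(k)^{1/2}}{2nkt},
\]
which gives the first claim. For the second, take $k=\lceil Kn^{-1/3}\rceil$. \eop

\subsection*{Proof of Theorem~\ref{thm:thr}}

Put $k=\lceil Kn^{-4/11}\rceil$, $h=k/K$ and $s=h^{1/2}$. Then $(nh^{3/4})^{-1/2}$ lies between
$c\rho$ and $C\rho$, and $(k-1)/K\le C\rho$. Taking $n_0$ large makes $h$ as small as we need.

\emph{Step 1: time spent near the nadir.} Let $M_m=\min(1,X_0,\dots,X_m)$ and $H_m=X_m-M_m$.
Then $H_{m+1}=(H_m+\xi_m)_+$ and $M_m-M_{m+1}=(H_m+\xi_m)_-$. The function
$\varphi(y)=|y|-s\log(1+|y|/s)$ has $\varphi(0)=0$, $|\varphi'|\le1$ and
$\varphi''(y)=s^{-1}(1+|y|/s)^{-2}$. Hence
$\varphi(H_{m+1})+M_m-M_{m+1}\ge\varphi(H_m+\xi_m)$. Since $s\ge K^{-1/2}$, (\ref{eq:C3}) gives
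$E_Q\{\xi_m^21(|\xi_m|\le2\Lambda s)\mid\bar L_m\}\ge1/(2\Lambda K)$. Taylor's theorem now yields
\[
E_Q\{\varphi(H_{m+1})-\varphi(H_m)+M_m-M_{m+1}\mid\bar L_m\}
\ge-\frac\Lambda K+\frac c{Ks}(1+H_m/s)^{-2}.
\]
Sum over $m$ and take expectations. The left side is at most $3E_Q\max_m|X_m-X_0|$, which is
bounded by Doob's inequality. Thus
\begin{equation}\label{eq:occ}
E_Q\sum_m(1+H_m/s)^{-2}\le CKs .
\end{equation}

\emph{Step 2: coincidence and covering.} Let $\mathcal R=\{\tau_x:0\le x\le1\}\setminus\{K\}$.
For $m\ge0$, let $U_m$ be the maximum of $X_m-X_j$ over $m\le j\le\min(m+2k,K)$. Burkholder's
inequality gives $E_Q(U_m^4\mid\bar L_m)\le Cs^4$. Consequently
\[
Q(U_m>H_m\mid\bar L_m)+s^{-2}E_Q\{(U_m-H_m)_+^2\mid\bar L_m\}\le C(1+H_m/s)^{-2}.
\]
The window $(m,m+2k]$ meets $\mathcal R$ only if $U_m>H_m$. The thresholds with $\tau_x<K$ in this
window have measure at most $(U_m-H_m)_+$. Two visits at distance less than $k$ share at least $k$
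windows, if negative $m$ are allowed. At most $2k$ windows with $m<0$ meet $\mathcal R$, and each
does so inside $(0,2k]$. By (\ref{eq:occ}), $k\chi(k)\le Cks^2+CKs^3$. Further, if $m\ge k$ is
at distance less than $k$ from $\mathcal R$, the window starting at $m-k$ meets $\mathcal R$. We
conclude that
\begin{equation}\label{eq:dim}
\chi(k)\le Ch^{1/2},\qquad
K^{-1}E_Q\sum_m1\{\operatorname{dist}(m,\mathcal R)<k\}\le Ch^{1/2}.
\end{equation}
Lemma~\ref{lem:grace} gives $r\le C\rho$. Since $K\ge(\log n)^3$, also $\ell_nn^{-1/2}\le C\rho$.
The power claim follows from Theorem~\ref{thm:test}(c).

\emph{Step 3: disjoint perturbations.} Let $J=\lfloor c_0h^{-1/2}\rfloor$, with $c_0$ a small
constant, and $\theta_j=\tau_{j/J}$. For $j=1,\dots,J$, put
\[
z_m^j=K^{-1}\min\big[(m-\theta_j)_+,\ (\theta_{j-1}-m)_+,\
\{k-\operatorname{dist}(m,\mathcal R)\}_+\big].
\]
Then $0\le z_m^j\le h$ and $z_K^j=0$. The increment $z_{m+1}^j-z_m^j$ vanishes unless
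$\theta_j\le m<\theta_{j-1}$, so any signed sum of the $z^j$ has increments of size at most $1/K$.
The events $\{\theta_j<m<\theta_{j-1}\}$ are disjoint and determined by $\bar L_m$, so
$[z^j,z^{j'}]=0$ for $j\ne j'$.

For $x$ in the $j$th bin $((j-1)/J,j/J)$, only $z^j$ can be nonzero at $\tau_x$. Put
$f(x)=E_Qz_{\tau_x}^j$. Suppose that $\tau_x\le K/2$ and $z_{\tau_x}^j<h$. Then every $y$ between
$x$ and one of the endpoints of its bin has $|\tau_y-\tau_x|<k$ and $\tau_y<K$. For uniform $x$ and
any $\epsilon\in(0,1/2)$, either $x$ is within $\epsilon/J$ of an endpoint or these $y$ have measure
at least $\epsilon/J$. By Markov's inequality the supposition has probability at most
$2\epsilon+J\chi(k)/\epsilon$. Take $\epsilon=1/(8\Lambda)$ and then $c_0$ small, so that this is at
most $1/(2\Lambda)$. By (\ref{eq:C3}), $\int_0^1f\ge h/(2\Lambda)$.

By (\ref{eq:dim}), $\sum_j\|z^j\|_Q^2\le Ch^{5/2}$. After discarding at most $J/(4\Lambda)$ bins,
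each remaining $z^j$ has $\|z^j\|_Q^2\le Ch^3$. The remaining bins satisfy
$\sum_j\|z^j\|_Q^4\le Ch^{11/2}$, and $f$ has integral at least $h/(4\Lambda)$ over them. Summing over
these bins, with independent uniform signs $Z_j$, take
\[
z=\eta\,(nh^{11/4})^{-1/2}\sum_jZ_jz^j .
\]
Since $nh^{11/4}\ge1$, this is a perturbation as in Step 1 of the proof of
Theorem~\ref{thm:lower}. For all signs,
\[
\|\beta\|\ge\int_0^1|\beta(x)|\,dx\ge\frac\eta{4\Lambda}(nh^{3/4})^{-1/2}\ge c\eta\rho .
\]
The right side of (\ref{eq:chi}) is
$\prod_j\cosh(3\eta^2h^{-11/4}[z^j,z^j])-1\le\exp(C\eta^4)-1$. This is at most $\alpha^2$ for a small
constant $\eta$. \eop

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression
models. \emph{Econometrica} 86, 655--683.
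\item Bansal, N., Pruhs, K. and Stein, C. (2009). Speed scaling for weighted flow time.
\emph{SIAM J. Comput.} 39, 1294--1308.
\item Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\item Cain, L. E., Robins, J. M., Lanoy, E., Logan, R., Costagliola, D. and Hern\'an, M. A. (2010).
When to start treatment? A systematic approach to the comparison of dynamic regimes using
observational data. \emph{Int. J. Biostat.} 6(2).
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22,
238--270.
\item Hu, L. and Hogan, J. W. (2019). Causal comparative effectiveness analysis of dynamic
continuous-time treatment initiation rules with sparsely measured outcomes and death.
arXiv:1904.01668.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under
Gaussian Models}. Springer.
\item Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian
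observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 1603--1629.
\item Lapenta, E., Strittmatter, A. and Vergara Merino, P. (2026). A machine-learning-compatible
omnibus test for treatment effect heterogeneity. arXiv:2607.06412.
\item Lok, J. J. (2021). Optimal estimation of coarse structural nested mean models with
application to initiating ART in HIV infected patients. arXiv:2106.12677.
\item Lok, J. J. and DeGruttola, V. (2012). Impact of time to start treatment following infection
with application to initiating HAART in HIV-positive patients. \emph{Biometrics} 68, 745--754.
\item Lu, H. and Song, X. (2026). Orthogonal integrated conditional moment tests for treatment
effect heterogeneity. arXiv:2607.12622.
\item Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statist. Probab. Lett.} 127, 111--119.
\item Nie, X., Brunskill, E. and Wager, S. (2021). Learning when-to-treat policies.
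\emph{J. Am. Statist. Assoc.} 116, 392--409.
\item Orellana, L., Rotnitzky, A. and Robins, J. M. (2010). Dynamic regime marginal structural mean
models for estimation of optimal dynamic treatment regimes, part I: main content.
\emph{Int. J. Biostat.} 6(2).
\item Robins, J. M. (1998). Correction for non-compliance in equivalence trials.
\emph{Statist. Med.} 17, 269--302.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA)
asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.
\item Sun, J. and Crawford, F. W. (2023). The role of discretization scales in causal inference
with continuous-time treatment. arXiv:2306.08840.
\item Tsuda, K., R\"atsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for
on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.} 6, 995--1018.
\item Yang, S. and Lok, J. J. (2015). Doubly robust goodness-of-fit test of coarse structural nested
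mean models with application to initiating combination antiretroviral treatment in HIV-positive
patients. arXiv:1508.06867.
\end{list}}

\end{document}
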